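\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed,pifont}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\haf}{haf}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\opt}{opt}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\NP}{\textup{\textsf{NP}}}
\newcommand{\RP}{\textup{\textsf{RP}}}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}

\title{Computational Complexity of Approximating $\alpha$-Permanents\\ for Permanental Point Processes}
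\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the \emph{$\alpha$-permanent} of a symmetric nonnegative matrix, which gives the product densities of permanental point processes and the predictions of permanental classifiers.
It has a fully polynomial-time randomized approximation scheme (FPRAS) at $\alpha=1$, whereas the methods used for other values have no worst-case guarantee.
We classify its approximability for every fixed rational $\alpha>0$.
For matrices of order $n$, our results are as follows:
\begin{itemize}
\item For every $\alpha\notin\{\frac12,1\}$, there is $c>1$ such that approximation within a factor of $c^n$ is \NP-hard. This is optimal up to the value of $c$. At $\alpha=\frac12$, the problem is equivalent to approximately counting weighted perfect matchings.
\item For every $\alpha<\frac12$, the same hardness holds for matrices that are also \emph{positive semi-definite}. For \emph{Gaussian kernel matrices}, a factor of $2^{n^{1-\epsilon}}$ is \NP-hard for every $\epsilon\in(0,1)$.
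\item At $\alpha=\frac12$, positive semi-definite nonnegative matrices admit an FPRAS.
\end{itemize}
As an application, the class odds predicted by a permanental classifier are hard to approximate in each of the hard cases above.
\end{abstract}

\section{Introduction}

\emph{Permanental point processes} model objects that attract one another \citep{macchi,shirai,mm}.
Their distributions are written in terms of the \emph{$\alpha$-permanent} \citep{verejones} of an $n\times n$ matrix $\mat{A}$,
\[
\per_\alpha(\mat{A})\triangleq\sum_{\sigma\in\mathfrak{S}_n}\alpha^{\cyc(\sigma)}\prod_{i\in[n]}A_{i,\sigma(i)},
\]
where $\cyc(\sigma)$ is the number of cycles of $\sigma$.
The entries of $\mat{A}$ are similarities between data points, and $\alpha>0$ is a shape parameter.
In the \emph{permanental classifier} of \citet{my} and \citet{ymm}, each class is such a process, and a class is scored by the factor by which its $\alpha$-permanent grows when the test point is added.
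The similarities are symmetric and, for common choices such as the Gaussian kernel, nonnegative.

Using these models requires evaluating $\per_\alpha$.
At $\alpha=1$, the algorithm of \citet{jsv} approximates it to any relative accuracy.
For general $\alpha$, \citet{kou} identified the lack of a satisfactory approximation algorithm as a major obstacle to applications.
Importance sampling \citep{kou,harrison} and truncated cycle expansions \citep{ymm} have been proposed, but neither is known to be both efficient and accurate on all inputs.
This leaves the following question:

\begin{framed}
\centering
\emph{For which $\alpha$ can we approximate the $\alpha$-permanent of a symmetric nonnegative matrix?}
\end{framed}

\subsection{Our Contributions}
We show that exactly two values of $\alpha$ are exceptional, and we then examine positive semi-definite inputs.
Table~\ref{tab:summary} lists the results.
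Below, \xmark{} marks a hardness result and \cmark{} an algorithmic one.

\subsection*{\underline{Contribution 1: Inapproximability (Sections~\ref{sec:large} and~\ref{sec:small})}}
For every $\alpha\notin\{\frac12,1\}$, we prove that a $c^n$-approximation is \NP-hard for some $c=c(\alpha)>1$.
The difficulty is that in a symmetric matrix every edge can serve both as a $2$-cycle and as part of a longer cycle, and a single entry sets the weight of both uses.
A long path favors the first use if $\alpha>1$ and the second if $\alpha<1$, so the two ranges need different reductions.

\paragraph{\xmark{} The Case of $\alpha>1$.}
We couple many triangles through a complete graph whose edges are used essentially only as $2$-cycles.
This gadget has two coexisting phases, which encode membership in an independent set (Theorem~\ref{thm:large}).

\paragraph{\xmark{} The Case of $\alpha<1$.}
We use paths that are almost always traversed as the rungs of ladders.
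The number of cycles then records the size of a cut.
Each undirected cycle has weight $2\alpha$, so the reduction works unless $\alpha=\frac12$ (Theorem~\ref{thm:small}).

\subsection*{\underline{Contribution 2: Extensions to Kernel Matrices (Section~\ref{sec:kernel})}}
\paragraph{\xmark{} Positive Semi-Definite and Gaussian Kernels.}
The paths above have zero diagonal entries, so they cannot occur in a positive semi-definite matrix.
For $\alpha<\frac12$, a chain of clusters of repeated points can take their place.
Hardness then extends to positive semi-definite matrices and to the Gaussian kernel (Theorem~\ref{thm:kernel}).
For these restricted inputs, we do not resolve the range $\alpha>\frac12$, $\alpha\ne1$.

\subsection*{\underline{Contribution 3: Approximability at $\alpha=\frac12$ (Section~\ref{sec:half})}}
\paragraph{\cmark{} Reduction to Matchings.}
At $\alpha=\frac12$, the problem is equivalent to approximately counting weighted perfect matchings in general graphs (Theorem~\ref{thm:equiv}).
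For positive semi-definite inputs, we give an FPRAS (Theorem~\ref{thm:fpras}).

\subsection*{\underline{Contribution 4: Application to Classification (Section~\ref{sec:app})}}
\paragraph{\xmark{} Predictive Odds.}
Prediction needs only a ratio of two $\alpha$-permanents.
We show that this ratio inherits the hardness (Corollary~\ref{cor:ratio}).

\begin{table}[tbp]
\centering
\caption{Approximability of $\per_\alpha$ on nonnegative matrices. BDF stands for \citet{bdf} and JSV for \citet{jsv}.}
\label{tab:summary}
\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|l|c|c|c|}
\hline
& \textbf{general} & \textbf{symmetric} & \textbf{positive semi-definite}\\
\hline
$0<\alpha<1/2$ & hard (BDF) & \xmark{} $c^n$ hard (Thm.~\ref{thm:small}) & \xmark{} $c^n$ hard (Thm.~\ref{thm:kernel})\\
$\alpha=1/2$ & hard (BDF) & $\equiv$ perfect matchings (Thm.~\ref{thm:equiv}) & \cmark{} FPRAS (Thm.~\ref{thm:fpras})\\
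$1/2<\alpha<1$ & hard (BDF) & \xmark{} $c^n$ hard (Thm.~\ref{thm:small}) & open\\
$\alpha=1$ & FPRAS (JSV) & FPRAS (JSV) & FPRAS (JSV)\\
$\alpha>1$ & hard (BDF) & \xmark{} $c^n$ hard (Thm.~\ref{thm:large}) & open\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}
The closest result is due to \citet{bdf}, who study the \emph{cover polynomial} of a directed graph, of which $\per_\alpha$ is a specialization.
Their results give \#\textsf{P}-hardness of exact evaluation for $\alpha>0$ and, for $\alpha\ne1$, rule out polynomial-factor approximation unless $\RP=\NP$.
They concern directed graphs and do not cover symmetric matrices.
We know of no earlier classification of the symmetric case, in which the second exceptional value $\alpha=\frac12$ appears.

For \emph{positive semi-definite matrices} with entries of arbitrary sign or phase, the ordinary permanent has a simply exponential approximation \citep{agos} and is \NP-hard to approximate within a subexponential factor \citep{meiburg}.
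That hardness disappears on nonnegative entries, by \citet{jsv}.
In our instances every term of the sum is nonnegative.

Two of our ingredients have precedents in \emph{statistical physics}.
Phase coexistence is a standard source of gadgets \citep{sly}, and \citet{gj} use a first-order transition on a complete graph for the Potts model.
Section~\ref{sec:large} follows that strategy with a different gadget.
The expansion in Section~\ref{subsec:routing} is a finite analogue of the loop representation of $O(2\alpha)$ spin systems \citep{bfs}.
The inequality behind Section~\ref{sec:kernel} corresponds to the eigenvalue crossing of spin chains with fewer than one component \citep{balian}.
We prove what we need about both directly.

\section{Preliminaries}

\subsection{Notations}
Throughout, $\alpha>0$ is a fixed rational number.
We write $[n]\triangleq\{1,\dots,n\}$, $(\alpha)_k\triangleq\alpha(\alpha+1)\cdots(\alpha+k-1)$, and $m^{\underline{k}}\triangleq m(m-1)\cdots(m-k+1)$.
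We identify a symmetric matrix with an edge-weighted graph; unspecified entries, including diagonal ones, are zero.
A \emph{kernel matrix} is a symmetric positive semi-definite matrix with nonnegative entries.
The \emph{Gaussian kernel matrix} of rational points $x_1,\dots,x_n$ has entries $\exp(-\|x_i-x_j\|^2)$.
It is given by its points, whose dimension is part of the input.
The \emph{hafnian} $\haf(\mat{B})$ is the total weight of the perfect matchings of $\mat{B}$.
Wick's formula states that $\E[Y_1\cdots Y_k]$, for a centered Gaussian vector, is the hafnian of its covariance matrix.

\subsection{Approximation Algorithms}
A \emph{$\rho$-approximation} to $\ZZ$ is a number in $[\ZZ/\rho,\rho\ZZ]$.
An \emph{FPRAS} returns an $\rme^\epsilon$-approximation with probability at least $\frac34$, in time polynomial in the input size and $1/\epsilon$.
\NP-hardness refers to polynomial-time Turing reductions.

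\begin{remark}
The values $\per_\alpha(\mat{A})$ and $\per_1(\mat{A})$ of a nonnegative matrix differ by a factor of at most $\max\{\alpha,1/\alpha\}^n$, and the latter has a deterministic $2^{\bigO(n)}$-approximation \citep{lsw}.
Hardness of a factor $c^n$ is therefore optimal up to $c$.
\end{remark}

We reduce from maximum independent set and maximum cut on a cubic graph $G=(V,E)$ with $\nu$ vertices.
For both problems, there is $\gamma_0>0$ such that estimating the optimum $\opt(G)$ within $\pm\gamma_0\nu$ is \NP-hard \citep{berman,alimonti}.

\begin{lemma}\label{lem:gap}
Suppose there is a constant $c_0\ge1$ such that, for arbitrarily large constants $\Lambda$, a polynomial-time algorithm maps $G$ to a matrix $\mat{A}$ and a number $b>0$ with
\begin{equation}\label{eq:gap}
c_0^{-\nu}\le\frac{\per_\alpha(\mat{A})}{b\,\Lambda^{\opt(G)}}\le c_0^{\nu}.
\end{equation}
Then, for one of these algorithms, a $2^\nu$-approximation to $\per_\alpha(\mat{A})$ is \NP-hard.
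If $\mat{A}$ has order $n=\bigO(\nu)$, so is a $c^n$-approximation for some $c>1$.
\end{lemma}
\begin{proof}
A $2^\nu$-approximation determines $\opt(G)$ within $\pm\nu\log(2c_0)/\log\Lambda$.
This error is below $\gamma_0\nu$ for large $\Lambda$.
\end{proof}

Our linear-size constructions use finitely many real constants that depend only on $\alpha$ and $\Lambda$.
All terms of $\per_\alpha$ are nonnegative, so replacing these constants by close rationals changes each quantity in \eqref{eq:gap} by a factor of at most $2^\nu$.
We absorb this into $c_0$.

\section{Inapproximability for $\alpha>1$}\label{sec:large}

We begin with the range in which additional cycles are rewarded.

\begin{theorem}\label{thm:large}
For every $\alpha>1$, there is $c>1$ such that it is \NP-hard to approximate $\per_\alpha$ within a factor of $c^n$ on symmetric nonnegative matrices in $\mathbb{Q}^{n\times n}$.
\end{theorem}

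Consider a triangle with unit edge weights.
Its subsets of $0$, $1$, $2$, and $3$ vertices have $\alpha$-permanents $1$, $0$, $\alpha$, and $2\alpha$, so their generating polynomial is
\[
p(y)\triangleq1+3\alpha y^2+2\alpha y^3.
\]
Because $p$ has a cubic term and no linear term, its powers can make a Gaussian distribution arbitrarily skewed.

\begin{lemma}\label{lem:skew}
For every $\Lambda_0$, there are an even integer $q$ and numbers $\beta,\lambda>0$ such that
\[
f_j\triangleq\E\bigl[p(Y)^q(\lambda Y)^j\bigr],\qquad Y\sim\mathcal{N}(0,\beta),
\]
satisfy $f_1\le f_0$, $f_2\le f_0$, and $f_3\ge\Lambda_0f_0$.
\end{lemma}
\begin{proof}
The function $\ln p(y)/y^2$ equals $3\alpha+2\alpha y+\bigO(y^2)$ near $0$ and tends to $0$ as $y\to\infty$.
Its supremum $a$ over $y>0$ thus exceeds $3\alpha$ and is attained on a nonempty compact set $\mathcal{Y}\subseteq[y_0,y_1]$ with $y_0>0$.
Let $g(y)\triangleq\ln|p(y)|-ay^2$.
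Since $|p(y)|<p(|y|)$ for $y<0$, we have $g\le0$, with equality exactly on $\{0\}\cup\mathcal{Y}$.

For large even $q$ and $|s|\le\sqrt q$, let $\pi_s$ be the distribution with density proportional to
\begin{equation}\label{eq:density}
\exp\bigl(qg(y)+sy^2\bigr)=p(y)^q\exp\bigl(-(qa-s)y^2\bigr).
\end{equation}
Fix $0<\delta<\min\{1,y_0/2\}$, and put $N_0\triangleq[-\delta,\delta]$ and $N_1\triangleq[y_0/2,2y_1]$.
The following estimates hold as $q\to\infty$, uniformly in $s$.
At a zero $z$ of $g$, the function $g$ is smooth and $g'(z)=0$.
Hence the integral of \eqref{eq:density} over $[z-q^{-1/2},z+q^{-1/2}]$ is $\Omega(q^{-1/2}\rme^{sz^2})$.
Taking $z=0$ shows that the normalizer is $\Omega(q^{-1/2})$.
Outside $N_0\cup N_1$, we have $g(y)\le-c'(1+y^2)$ for some $c'>0$.
That region therefore contributes $o(1)$ to the mass and to the first three absolute moments of $\pi_s$.

If $s=-\sqrt q$, the integral of \eqref{eq:density} over $N_1$ is $\bigO(\rme^{-\sqrt q\,y_0^2/4})$, so $\pi_s(N_1)\to0$.
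If $s=\sqrt q$, the integral over $N_0$ is $\bigO(\rme^{\sqrt q\,\delta^2})$ and that over $N_1$ is $\Omega(q^{-1/2}\rme^{\sqrt q\,y_0^2})$, so $\pi_s(N_1)\to1$.
By continuity, for every large $q$ some $s$ gives $\pi_s(N_1)=\delta^2$.
The moments $\mu_j$ of this $\pi_s$ satisfy
\[
\mu_2\le\delta^2(1+4y_1^2)+o(1),\qquad\mu_3\ge\delta^2y_0^3/8-\delta^3-o(1).
\]
Choosing $\delta$ small and then $q$ large gives $\mu_3\ge\Lambda_0\mu_2^{3/2}$.
Set $\beta\triangleq1/(2(qa-s))$ and $\lambda\triangleq\mu_2^{-1/2}$.
Then $f_j/f_0=\lambda^j\mu_j$, and the claim follows because $\mu_1\le\sqrt{\mu_2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
We reduce from maximum independent set.
Take $q,\beta,\lambda$ from Lemma~\ref{lem:skew} and set $\Lambda\triangleq f_3/f_0$, which we can make arbitrarily large.
Let $L$ be a large constant.

A \emph{link of activity $z$} between two vertices is a path with $2L$ new interior vertices.
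Its first edge has weight $\sqrt{z/\alpha}$, and the others have weight $1$.
In a permutation of nonzero weight, if one interior vertex lies on a cycle of length at least $3$, then the whole path lies on that cycle.
So each link is in one of three states:
\begin{itemize}
\item \emph{off}: the interior vertices form $L$ two-cycles, of total weight $\alpha^L$;
\item \emph{on}: the interior vertices and both endpoints form $L+1$ two-cycles, of total weight $\alpha^Lz$;
\item \emph{traversed}: the path is part of a longer cycle, in either direction, and its entries multiply to $\sqrt{z/\alpha}$.
\end{itemize}

\begin{framed}
\noindent\textbf{Construction of $\mat{A}$.}
For each edge of $G$, create a \emph{terminal} with diagonal entry $1/\alpha$.
For each vertex of $G$, attach the following gadget to its three terminals.
\begin{itemize}
\item \textbf{Step 1.} Create $q$ triangles with unit edge weights. Join each triangle vertex to its own new vertex, called a \emph{port}, by a link of activity $1$.
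\item \textbf{Step 2.} Add a link of activity $\beta$ between every two ports, of activity $\lambda\beta$ between every port and terminal, and of activity $\lambda^2\beta$ between every two terminals.
\end{itemize}
\end{framed}
The order of $\mat{A}$ is $\bigO(\nu)$.
Let $d$ be the number of links in a gadget.
A permutation restricts to a \emph{local configuration} of each gadget.
Define the weight of a local configuration as the product of its entries, times $\alpha$ for each of its cycles that has no traversed link, times $\alpha$ for each traversed link, times $\alpha^{-Ld}$.
A fixed terminal has weight $\alpha\cdot\alpha^{-1}=1$.
As $\alpha>1$, the weight of a permutation is at most $\alpha^{Ld\nu}$ times the product of its local weights, with equality if no link is traversed.

Consider the local configurations that have no traversed link and cover a given set of exactly $j$ terminals.
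A triangle vertex is covered inside its triangle exactly when its port is covered by a link of Step 2.
The choices inside the triangles that leave $k$ such ports have total weight equal to the coefficient of $y^k$ in $p(y)^q$.
The links of Step 2 that are on must perfectly match these $k$ ports and the $j$ terminals, which has total weight $\lambda^j\E[Y^{k+j}]$ by Wick's formula.
Summing over $k$ gives $f_j$.

The number of local configurations does not depend on $L$, and each one with a traversed link has weight $\bigO(\alpha^{-L})$.
We choose $L$ so that these weigh at most $f_0$ in total.
Call a local configuration \emph{full} if it has no traversed link and covers all three terminals.
The full ones weigh $f_3$, and all others together weigh at most $f_0+3f_1+3f_2+f_0\le8f_0$.
Two full gadgets cannot share a terminal, so the full gadgets form an independent set.
Conversely, we may make the gadgets of any independent set full and let the others cover no terminal.
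Therefore,
\[
f_0^\nu\Lambda^{\opt(G)}\le\frac{\per_\alpha(\mat{A})}{\alpha^{Ld\nu}}\le\sum_{S\text{ independent}}f_3^{|S|}(8f_0)^{\nu-|S|}\le16^\nu f_0^\nu\Lambda^{\opt(G)}.
\]
Lemma~\ref{lem:gap} completes the proof.
\end{proof}

\section{Inapproximability for $\alpha<1$}\label{sec:small}

We turn to the range in which additional cycles are penalized.

\begin{theorem}\label{thm:small}
For every $\alpha\in(0,1)\setminus\{\frac12\}$, there is $c>1$ such that it is \NP-hard to approximate $\per_\alpha$ within a factor of $c^n$ on symmetric nonnegative matrices in $\mathbb{Q}^{n\times n}$.
\end{theorem}

We develop the reduction so that it tolerates repeated points and small unwanted entries, as Section~\ref{sec:kernel} needs both.
In this section, $0<\alpha<1$.

\subsection{Routings and Connectors}\label{subsec:routing}
Let $\mat{K}$ be a symmetric nonnegative matrix whose indices we call \emph{sites}.
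A site $u$ is either \emph{simple}, with multiplicity $m_u=1$ and $K_{u,u}\le1$, or a \emph{cluster}, with $m_u=m$ and $K_{u,u}=1$.
Let $\mat{A}$ be obtained from $\mat{K}$ by repeating row and column $u$ exactly $m_u$ times.
Define the \emph{couplings} $C_{u,v}\triangleq K_{u,v}\sqrt{m_um_v}$ for $u\ne v$.
A cluster has \emph{site weights}
\[
w_u(k)\triangleq\frac{m^{\underline{k}}}{m^k\,(\alpha)_k}.
\]
A simple site has $w_u(0)\triangleq\alpha K_{u,u}$, $w_u(1)\triangleq1$, and $w_u(k)\triangleq0$ for $k\ge2$.
Since $\alpha+i\ge\alpha(1+i)$, all sites satisfy
\begin{equation}\label{eq:site}
k!\,w_u(k)\le\alpha^{-k}.
\end{equation}

A \emph{routing} has $f_{u,v}\ge0$ numbered arcs from $u$ to $v$ for each $u\ne v$, such that each site $u$ has equal in-degree and out-degree $k_u$.
It also has, at each site, a bijection from incoming to outgoing arcs, called a \emph{transition}.
The transitions partition the arcs into cycles.
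The weight of a routing with $\cyc$ cycles is
\begin{equation}\label{eq:weight}
\alpha^{\cyc}\prod_{u\ne v}\frac{C_{u,v}^{f_{u,v}}}{f_{u,v}!}\prod_uw_u(k_u),
\end{equation}
and $\ZZ$ denotes the total weight of all routings.

\begin{lemma}\label{lem:routing}
If there are $h$ clusters, then $\per_\alpha(\mat{A})=(\alpha)_m^h\,\ZZ$.
\end{lemma}
\begin{proof}
Take a permutation with $f_{u,v}$ arcs from copies of $u$ to copies of $v$, and number these arcs in one of $\prod f_{u,v}!$ ways.
Discard the cycles contained in a single site, and contract each maximal run inside a site.
The result is a routing.

To recover the permutation on a cluster with $k$ runs, first choose the last copy of each run, in $m^{\underline{k}}$ ways.
Then insert the other copies in increasing order, each either immediately before a copy already present in this cluster or as a new cycle.
Every possibility arises once, and the insertions have total weight $(\alpha+k)\cdots(\alpha+m-1)=(\alpha)_m/(\alpha)_k$.
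A simple site with no run is a fixed point, of weight $\alpha K_{u,u}$.
Finally, $\prod K_{u,v}^{f_{u,v}}=\prod C_{u,v}^{f_{u,v}}\prod m_u^{-k_u}$.
\end{proof}

\begin{definition}
A \emph{connector} $Q$ is a graph of sites, with couplings on its edges, in which two simple sites are \emph{terminals} and the rest are \emph{interior}.
A \emph{local configuration} of $Q$ consists of numbered arcs along its edges and of transitions at its interior sites.
Each interior site has equal in-degree and out-degree, and each terminal has in-degree and out-degree at most one.
Its weight is \eqref{eq:weight}, counting only the interior sites and the cycles that avoid the terminals.

A local configuration is \emph{idle} if no arc touches a terminal.
It is \emph{traversing} if one terminal has only an outgoing arc and the other has only an incoming arc.
We write $I(Q)$ for the total weight of the idle configurations and $R(Q)$ for that of all non-traversing ones.
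We write $T(Q)$ for the total weight of the traversing configurations in one given direction; by reversal of arcs, the direction does not matter.
\end{definition}

\subsection{Encoding Cuts by Ladders}
Given a cubic graph $G$ and an integer $r\ge2$, we build a graph $H$, whose vertices we call \emph{nodes}.
Let $s\triangleq0$ if $\alpha<\frac12$ and $s\triangleq1$ otherwise.

\begin{framed}
\noindent\textbf{Construction of $H$.}
\begin{itemize}
\item \textbf{Step 1.} For each $v\in V$, create a cycle of $6r$ nodes, called the \emph{ring} of $v$. Its edges are \emph{rails}. Divide it into three segments of $2r$ consecutive nodes, one for each edge at $v$, and number the positions in each segment $1,\dots,2r$ along the ring.
\item \textbf{Step 2.} For each edge $uv\in E$, oriented arbitrarily, join position $i$ of its segment at $u$ to position $i+s$ (modulo $2r$) of its segment at $v$, for all $i$. These edges are \emph{rungs}.
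\end{itemize}
\end{framed}
There are $3r\nu$ rungs.
For $x\in\{0,1\}^V$, let $F_x$ consist of all rungs and, in each ring $v$, the rails that join a position $i\equiv x_v+1\pmod2$ to the next node.
The two values of $x_v$ give the two perfect matchings of the ring, so $F_x$ is a disjoint union of cycles covering all nodes.
Call $uv\in E$ \emph{aligned} if $x_v\equiv x_u+s\pmod2$.

\begin{lemma}\label{lem:cycles}
If $a$ edges are aligned, then $|\cyc(F_x)-ra|\le6\nu$.
\end{lemma}
\begin{proof}
At most $6\nu$ cycles contain a node in position $1$ or $2r$.
Any other cycle stays within the two segments of one edge.
If that edge is not aligned, a walk along $F_x$ moves monotonically through the positions, so there is no such cycle.
If it is aligned, these cycles are $4$-cycles, and there are $r-1$ or $r-2$ of them.
The bound follows from $a\le3\nu/2$.
\end{proof}

The aligned edges are the uncut ones if $2\alpha<1$ and the cut ones if $2\alpha>1$.
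Let $\opt(G)$ be the maximum cut, $\xi\triangleq\max\{2\alpha,1/(2\alpha)\}$, and $\Lambda\triangleq\xi^r$.
Lemma~\ref{lem:cycles} gives
\begin{equation}\label{eq:cut}
\xi^{-6\nu}\le\frac{\max_x(2\alpha)^{\cyc(F_x)}}{\min\{1,2\alpha\}^{3r\nu/2}\,\Lambda^{\opt(G)}}\le\xi^{6\nu}.
\end{equation}

Now make each node a simple site, replace each rail by a copy of a connector $P$, and replace each rung by a copy of a connector $Q$.
Give every remaining pair of distinct sites a \emph{stray} coupling in $[0,\eta]$.
Let $M$ be the number of sites.

\begin{lemma}\label{lem:ladder}
Let $\kappa\ge1$ and $\theta\triangleq(24\kappa(\kappa+1)/\alpha)^{-12r}$.
Suppose that
\[
T(P),I(P)\ge1/\kappa,\qquad2T(P)+R(P)\le\kappa,\qquad T(Q)\ge1,\qquad R(Q)\le\theta\,T(Q).
\]
There is $\zeta>0$, depending only on $\alpha$, $\theta$, and the graphs and couplings of $P$ and $Q$, such that whenever $M\eta\le\zeta^2$,
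\[
1\le\frac{\ZZ}{B^\nu\max_x(2\alpha)^{\cyc(F_x)}}\le3^\nu,\qquad\text{where }B\triangleq\bigl(T(P)\,I(P)\,T(Q)\bigr)^{3r}.
\]
In particular, $\zeta$ depends on neither $G$ nor $m$.
\end{lemma}
\begin{proof}
For the lower bound, fix $x$ and orient each cycle of $F_x$.
Let the connectors on $F_x$ be traversing in these directions, let the other rails be idle, and use no stray arc.
Summed over the orientations, these routings weigh $B^\nu(2\alpha)^{\cyc(F_x)}$.

For the upper bound, we may omit any cycles from the exponent in \eqref{eq:weight}, since $\alpha<1$.
We proceed in three steps.

\paragraph{Cutting the Stray Arcs.}
Omit all cycles that contain a stray arc.
Suppose that site $u$ has $a_u$ outgoing and $b_u$ incoming stray arcs, and regard them as dangling ends, listed in lexicographic order.
For fixed $(a_u,b_u)_u$, the multinomial theorem bounds the sum of $\prod C_{u,v}^{f_{u,v}}/f_{u,v}!$ over the choices of stray arcs by
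\[
\prod_u\frac{(M\eta)^{a_u}}{a_u!}\le\prod_u\zeta^{a_u+b_u},
\]
where we used $\sum a_u=\sum b_u$.
We may thus forget how the ends are paired and charge $\zeta$ for each end.
We extend local configurations to include these ends and their charges.

Call each node and each connector a \emph{piece}.
A piece is \emph{faulty} if it has a stray end (at an interior site, in the case of a connector), or if it is a rung that is not traversing.
Consider a connector with $\ell$ interior sites whose couplings sum to $\Gamma$ over ordered pairs.
By \eqref{eq:site}, its configurations with a stray end weigh at most
\[
\rme^{\Gamma/\alpha}\bigl((1-\zeta/\alpha)^{-2\ell}-1\bigr).
\]
Those of a node weigh at most $2\zeta+\zeta^2$.
Choose $\zeta<\alpha$ so that all these bounds are at most $\theta$.
The faulty configurations then weigh at most $\theta$ for a node or rail, and at most $2\theta T(Q)$ for a rung.

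\paragraph{Rings without Faults.}
Let $D$ be the set of $v\in V$ whose ring has a faulty node, a faulty rail, or a faulty incident rung.
In a ring outside $D$, each node has one arc in its rung and hence exactly one arc in its two rails.
By conservation of flow, each rail of this ring is idle or traversing, and the traversing rails form a perfect matching.
This defines $x_v$ for $v\notin D$; set $x_v\triangleq0$ on $D$.

Let $F$ be $F_x$ with the $6r|D|$ nodes of the rings in $D$ deleted.
The routing orients each path and cycle of $F$ consistently.
Among the cycles through nodes, we keep only those of $F$.
Summing their weight over the orientations gives
\[
(2\alpha)^{\#\text{cycles of }F}\,2^{\#\text{paths of }F}\le(2\alpha)^{\cyc(F_x)}(2/\alpha)^{6r|D|},
\]
because deleting a node turns a cycle into a path, or a path into at most two paths.

\paragraph{Rings with Faults.}
A piece belongs to at most two rings, so at least $|D|/2$ pieces are faulty.
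We therefore do not decrease any weight if we multiply each faulty local configuration by $1/\theta$ and the whole routing by $\theta^{|D|/2}$.
Now sum without constraints over the pieces that belong to a ring in $D$.
A node contributes at most $3$, a rail at most $\kappa+1$, and a rung at most $4T(Q)$.
Every other connector contributes $T(P)$, $I(P)$, or $T(Q)$, as prescribed by $x$, and every other node contributes $1$.
The product of these contributions is at most $B^\nu(12\kappa(\kappa+1))^{6r|D|}$.
Altogether,
\[
\ZZ\le B^\nu\max_x(2\alpha)^{\cyc(F_x)}\sum_{D\subseteq V}2^{\nu-|D|}\Bigl(\theta^{1/2}\bigl(24\kappa(\kappa+1)/\alpha\bigr)^{6r}\Bigr)^{|D|}.
\]
The last sum equals $3^\nu$ by the choice of $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Use only simple sites with zero diagonal, and let $\eta=0$.
Let $P$ be a single edge of coupling $1$, so that $T(P)=I(P)=1$ and $R(P)=2$; take $\kappa=4$.
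Let $Q$ be a path with $2L$ interior sites and unit couplings.
Its states are those of a link in Section~\ref{sec:large}, so $T(Q)=1$ and $R(Q)=\alpha^L+\alpha^{L-1}$.
For each $r$, a large constant $L$ gives $R(Q)\le\theta$.
The matrix has order $\bigO(\nu)$.
Lemmas~\ref{lem:routing} and~\ref{lem:ladder} together with \eqref{eq:cut} yield \eqref{eq:gap} with $c_0=3\xi^6$ and $\Lambda=\xi^r$.
As $\alpha\ne\frac12$, we have $\xi>1$, and Lemma~\ref{lem:gap} applies.
\end{proof}

\section{Extensions to Kernel Matrices}\label{sec:kernel}

We now show that positive semi-definiteness does not help when $\alpha<\frac12$.

\begin{theorem}\label{thm:kernel}
For every $\alpha\in(0,\frac12)$, the following hold:
\begin{itemize}
\item There is $c>1$ such that it is \NP-hard to approximate $\per_\alpha$ within a factor of $c^n$ on kernel matrices in $\mathbb{Q}^{n\times n}$ with unit diagonal.
\item For every $\epsilon\in(0,1)$, it is \NP-hard to approximate $\per_\alpha$ within a factor of $2^{n^{1-\epsilon}}$ on Gaussian kernel matrices of order $n$.
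\end{itemize}
\end{theorem}

\subsection{Chains of Clusters}
For $J\ge1$, let $Q_\ell$ be the path connector whose interior consists of $\ell$ clusters.
Consecutive clusters have coupling $J$, and the two edges at the terminals have coupling $\sqrt J$.
Define
\[
\Phi_0(J)\triangleq\sum_{j\ge0}\frac{J^{2j}}{j!\,(\alpha)_j},\qquad\Phi_1(J)\triangleq\sum_{j\ge0}\frac{J^{2j+1}}{j!\,(\alpha)_{j+1}}.
\]

\begin{lemma}\label{lem:chain}
For every $m$, we have $R(Q_\ell)\le\alpha^{-2}(1+J)^2\Phi_0(J)^{\ell-1}$.
As $m\to\infty$, the value $T(Q_\ell)$ increases to $(J/\alpha)\Phi_1(J)^{\ell-1}$.
\end{lemma}
\begin{proof}
Take a path of sites with $j_e$ arcs in each direction on each edge $e$.
We claim that
\begin{equation}\label{eq:closed}
\sum_{\text{transitions}}\alpha^{\cyc}=\prod_u(\alpha)_{k_u}\prod_e\frac{j_e!}{(\alpha)_{j_e}}.
\end{equation}
This is trivial for one site.
Otherwise, let the last edge carry $j$ arcs each way.
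Each of the $j!$ transitions at the last site turns these arcs into $j$ loops at the preceding site, whose degree we denote by $k$.
Starting from a transition on its other $k-j$ incoming and outgoing arcs, insert the loops one by one, each after an incoming arc already present or as a new cycle.
This multiplies the sum by $(\alpha)_k/(\alpha)_{k-j}$, and \eqref{eq:closed} follows by induction.

In a non-traversing configuration of $Q_\ell$, the net flow is zero, and $j_e\le1$ on the two terminal edges.
Adding the transitions at the terminals creates at most two cycles, which costs a factor of at most $\alpha^{-2}$.
Apply \eqref{eq:closed} and $w_u(k)\le1/(\alpha)_k$.
After summing over $j_e$, each terminal edge contributes $1+J$ and each other edge contributes $\Phi_0(J)$.
This proves the first claim.

In a traversing configuration, an edge $e$ between clusters has $j_e+1$ forward and $j_e$ backward arcs.
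Each of the $(j+1)!$ transitions at the last cluster now produces $j$ loops at the preceding cluster and one arc to the terminal.
The same induction gives
\[
\sum_{\text{transitions}}\alpha^{\cyc}=\frac1\alpha\prod_u(\alpha)_{k_u}\prod_e\frac{(j_e+1)!}{(\alpha)_{j_e+1}},
\]
with products over the clusters and the edges between them.
Hence
\[
T(Q_\ell)=\frac J\alpha\sum_{(j_e)}\prod_e\frac{J^{2j_e+1}}{j_e!\,(\alpha)_{j_e+1}}\prod_u\frac{m^{\underline{k_u}}}{m^{k_u}},
\]
and the second claim follows by monotone convergence.
\end{proof}

A long chain is thus almost always traversed if $\Phi_1>\Phi_0$.
The next lemma is where $\alpha<\frac12$ is used.

\begin{lemma}\label{lem:cross}
If $\alpha<\frac12$, then $\Phi_1(J)>\Phi_0(J)$ for all sufficiently large $J$.
\end{lemma}
\begin{proof}
Termwise differentiation, with $2j+1=2(\alpha+j)+(1-2\alpha)$, gives $\Phi_0'=2\Phi_1$ and $\Phi_1'=2\Phi_0+(1-2\alpha)\Phi_1/J$.
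Therefore,
\[
\rme^{2J}\bigl(\Phi_1(J)-\Phi_0(J)\bigr)=-1+(1-2\alpha)\int_0^J\rme^{2t}\,\frac{\Phi_1(t)}t\,dt.
\]
The right-hand side tends to infinity because $\Phi_1(t)/t\ge1/\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kernel}}
Fix an integer $J\ge1$ with $\Phi_1(J)>\Phi_0(J)$.
Give the nodes unit diagonal entries and let $P\triangleq Q_1$.
Then $T(P)=J/\alpha$ and $I(P)=1$, so the conditions on $P$ in Lemma~\ref{lem:ladder} hold with $\kappa\triangleq2J/\alpha+\alpha^{-2}(1+J)^2$.
Given $r$, Lemma~\ref{lem:chain} lets us choose a constant $\ell$, as large as we wish, such that $Q\triangleq Q_\ell$ satisfies the remaining conditions for all large $m$.
For large $m$, the value $B$ is also within a factor of $2$ of its limit, which is a constant.
By Lemmas~\ref{lem:routing} and~\ref{lem:ladder} and \eqref{eq:cut}, inequality \eqref{eq:gap} holds with $\Lambda=\xi^r$ and with $c_0$ independent of $r$, provided that $M\eta\le\zeta^2$.
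Here $M=\bigO(\nu)$.

\paragraph{Kernel Matrices.}
Take $\eta=0$, and take a large constant $m\ge9J$ such that $m/J$ is a perfect square.
Each row of $\mat{K}$ has a unit diagonal entry and at most three other nonzero entries, each equal to $J/m$ or $\sqrt{J/m}\le\frac13$.
So $\mat{K}$ is diagonally dominant and hence positive semi-definite.
Repeating rows and columns preserves this property.
Thus $\mat{A}$ is a rational kernel matrix of order $\bigO(\nu)$, and Lemma~\ref{lem:gap} proves the first statement.

\paragraph{Gaussian Kernel Matrices.}
Put $h_u\triangleq\frac12$ for a cluster and $h_u\triangleq0$ for a node, so that $\sqrt{m_u}=m^{h_u}$.
We find points $x_u$ and a constant $\gamma>0$, independent of $G$, such that for $u\ne v$,
\begin{equation}\label{eq:geometry}
\|x_u-x_v\|^2
\begin{cases}
=h_u+h_v&\text{if $u$ and $v$ are adjacent in a connector},\\
\ge h_u+h_v+\gamma&\text{otherwise}.
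\end{cases}
\end{equation}

Give the rings mutually orthogonal planes through the origin.
In each plane, place the nodes and rail clusters alternately on a regular $12r$-gon centered at the origin, with side $2^{-1/2}$ and circumradius $\varrho>2$.
Place the rung cluster adjacent to each node radially outside it, at distance $2^{-1/2}$; call it an \emph{outer} cluster.
Within a plane, a node is farther than $2^{-1/2}$ from every nonadjacent cluster.
Two rail clusters, or two outer clusters, are at distance at least $\sqrt2\cos(\pi/(12r))>1$.
A rail cluster and an outer cluster are at squared distance at least $\frac12+\frac12(\varrho+2^{-1/2})/\varrho>1$.
Points in different planes are at distance at least $\sqrt2\varrho>1$.

The outer clusters $y,y'$ of a rung lie in different planes, at a distance $\Delta>1$ that depends only on $r$.
We take $\ell>\Delta+3$.
For each rung, introduce a new coordinate direction $\mathbf{e}$.
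Place its other $\ell-2$ clusters, in order from $y+\mathbf{e}$ to $y'+\mathbf{e}$, at the vertices of a convex polygon inscribed in a circle, with $\ell-3$ unit sides and one side of length $\Delta$.
Choose this polygon in the plane $y+\operatorname{span}(y'-y,\mathbf{e})$ so that its remaining vertices have $\mathbf{e}$-coordinate greater than $1$.
Nonconsecutive clusters on it are farther apart than $1$, since both circular arcs between them are longer than the minor arc of a unit chord.
Each of these clusters is farther than $1$ from all sites in the ring planes, except for the pairs $\{y,y+\mathbf{e}\}$ and $\{y',y'+\mathbf{e}\}$.
Clusters on the polygons of different rungs are at distance at least $\sqrt2$.
All these margins depend only on $r$ and $\ell$, which proves \eqref{eq:geometry}.

For $m>J$, scale the points by $\sqrt{\ln(m/J)}$ and repeat each cluster point $m$ times.
The Gaussian kernel gives $K_{u,v}=(J/m)^{\|x_u-x_v\|^2}$.
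By \eqref{eq:geometry}, adjacent sites have coupling $J$ or $\sqrt J$ as required, and all other couplings are at most $\eta\triangleq J(J/m)^\gamma$.
Some $m=\nu^{\bigO(1)}$ therefore ensures $M\eta\le\zeta^2$.
The matrix $\mat{A}$ has order $n_0=\nu^{\bigO(1)}$.
Round the coordinates to rationals so that each entry changes by a factor of at most $2^{1/n_0}$, and hence $\per_\alpha$ by a factor of at most $2$.
By Lemma~\ref{lem:gap}, a $2^\nu$-approximation is \NP-hard on these instances.

Finally, we amplify the gap by block-diagonal repetition, as \citet[Section~3.2]{om} do for products of determinants.
Take $\tau\triangleq n_0^{\lceil1/\epsilon\rceil}$ translates of the point set, so that $n=\tau n_0$.
Space them so that all entries between different translates are at most $\alpha^n/n!$.
The permutations that use such an entry weigh at most $\alpha^n$ in total, which is the weight of the identity.
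The new $\alpha$-permanent thus lies between $\per_\alpha(\mat{A})^\tau$ and twice that value.
The $\tau$-th root of a $2^{n^{1-\epsilon}}$-approximation is then a $4$-approximation to $\per_\alpha(\mat{A})$, because $n^{1-\epsilon}\le\tau$.
This proves the second statement.\qed

\section{Approximability at $\alpha=\frac12$}\label{sec:half}

It remains to treat the value at which the ladders carry no information.
For a symmetric matrix $\mat{A}$, let $\widehat{\mat{A}}$ be obtained by repeating every row and column twice.
We use the known identity \citep[see][]{frenkel}
\begin{equation}\label{eq:haf}
2^n\per_{1/2}(\mat{A})=\haf(\widehat{\mat{A}}).
\end{equation}
To verify it, merge the two copies of each index, so that a perfect matching becomes an undirected cycle cover.
A cycle of length $1$, $2$, or $j\ge3$ arises from $1$, $2$, or $2^j$ matchings, respectively, and has the same coefficient on the left-hand side.

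\begin{theorem}\label{thm:equiv}
On symmetric nonnegative rational matrices, $\per_{1/2}$ has an FPRAS if and only if the hafnian has one.
\end{theorem}
\begin{proof}
One direction is \eqref{eq:haf}.
For the other, let $\mat{B}$ have order $n$ and zero diagonal, and scale its entries to integers in $[0,W]$.
We can test whether it has a perfect matching \citep{edmonds}, so assume $\haf(\mat{B})\ge1$.
Form $\mat{A}$ from two copies of $\mat{B}$ by joining the two copies of each vertex by a unit-weight path with $2L$ interior vertices.

If every path is traversed, the remaining edges form a perfect matching in each copy, and each undirected cycle has weight $2\alpha=1$.
These permutations contribute $\haf(\mat{B})^2$.
Any other permutation has at least $L$ cycles and so weighs at most $W^{2n}2^{-L}$.
A permutation of nonzero weight is determined by the images of the $2n$ original vertices, so there are at most $n^{2n}$ of them.
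Hence
\[
\haf(\mat{B})^2\le\per_{1/2}(\mat{A})\le\haf(\mat{B})^2+(nW)^{2n}2^{-L}.
\]
Taking $L=\bigO(n\log(nW)+\log(1/\epsilon))$ makes the relative error at most $\epsilon$, and a square root completes the reduction.
\end{proof}

\begin{theorem}\label{thm:fpras}
There is an FPRAS for $\per_{1/2}$ on rational kernel matrices.
\end{theorem}
\begin{proof}
If a diagonal entry of $\mat{A}$ is zero, so is its row, and the answer is zero.
Otherwise, scale rows and columns symmetrically by powers of $2$ so that $1\le A_{i,i}\le4$.
This changes the answer by a known factor, and all entries are now at most $4$.
Let $Y\sim\mathcal{N}(0,\mat{A})$ and $\mu(S)\triangleq\E[\prod_{i\in S}Y_i^2]$.
By Wick's formula, $\mu([n])=\haf(\widehat{\mat{A}})$.
The function $\mu$ is nondecreasing, because the two copies of a new index $i$ can be matched to each other with weight $A_{i,i}\ge1$.

Consider a principal submatrix of $\widehat{\mat{A}}$ that keeps $d_i\in\{0,1,2\}$ copies of each $i$.
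By the Cauchy--Schwarz inequality, its hafnian is
\[
\E\Bigl[\prod_iY_i^{d_i}\Bigr]\le\sqrt{\mu(\{i:d_i=2\})\,\mu(\{i:d_i\ge1\})}\le\haf(\widehat{\mat{A}}).
\]
Let $\ZZ(t)$ be the total weight of all matchings, perfect or not, of $t\widehat{\mat{A}}$.
Grouping them by the set of uncovered vertices gives
\[
1\le\frac{\ZZ(t)}{t^n\haf(\widehat{\mat{A}})}\le(1+t^{-1/2})^{2n}.
\]
For $t=(4n/\epsilon)^2$, the right-hand side is at most $\rme^{\epsilon/2}$.
\citet{js} give a randomized $\rme^{\epsilon/2}$-approximation to the total weight of all matchings of a graph with nonnegative edge weights, in time polynomial in the input size, $1/\epsilon$, and the largest weight.
Here that weight is at most $4t$, so \eqref{eq:haf} completes the proof.
\end{proof}

\section{Application to Permanental Classification}\label{sec:app}

Let $\mat{A}_X$ denote the matrix of similarities on a set $X$ of points.
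For a test point $z$, the permanental classifier \citep{my,ymm} gives a class with training set $X$ a probability proportional to
\[
\rho_\alpha(z;X)\triangleq\frac{\per_\alpha(\mat{A}_{X\cup\{z\}})}{\per_\alpha(\mat{A}_X)}.
\]
A class with no training points has score $\alpha A_{z,z}$, so the odds relative to such a class determine $\rho_\alpha(z;X)$.

\begin{corollary}\label{cor:ratio}
It is \NP-hard to approximate $\rho_\alpha$ within some constant factor greater than $1$ on symmetric nonnegative matrices with positive diagonal if $\alpha\notin\{\frac12,1\}$, and on kernel matrices with unit diagonal if $\alpha<\frac12$.
For $\alpha<\frac12$ and every $\epsilon\in(0,1)$, a factor of $1+n^{-\epsilon}$ is \NP-hard for the Gaussian kernel on $n$ points.
\end{corollary}
\begin{proof}
If the diagonal is positive, then $\per_\alpha(\mat{A})=\prod_{i\in[n]}\rho_\alpha(i;[i-1])$.
Approximating each ratio within $c'$ gives a $(c')^n$-approximation to the product.
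Approximating the $i$-th ratio within $1+i^{-\epsilon}$ gives a $2^{\bigO(n^{1-\epsilon})}$-approximation.
The claims for kernels thus follow from Theorem~\ref{thm:kernel}, applied with $\epsilon/2$ in the Gaussian case.

The instances of Theorems~\ref{thm:large} and~\ref{thm:small} have bounded entries and $\alpha$-permanent at least $2^{-\bigO(n)}$.
Adding $2^{-n^2}$ to each diagonal entry makes the diagonal positive and changes the value by at most $n!\,2^{\bigO(n)-n^2}$, which is negligible.
The same product argument then applies.
\end{proof}

\section{Concluding Remarks and Open Questions}
On symmetric nonnegative matrices, the $\alpha$-permanent is a matching problem at $\alpha\in\{\frac12,1\}$ and is exponentially inapproximable at every other positive rational $\alpha$.
Three questions remain for more restricted inputs.
\begin{itemize}
\item \textbf{Q1.} Do kernel matrices admit an FPRAS for every $\alpha>\frac12$? The identity in the proof of Lemma~\ref{lem:cross} gives $\Phi_1<\Phi_0$ in this range, so our chains cannot serve as rungs.
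\item \textbf{Q2.} Does Theorem~\ref{thm:large} hold for bipartite graphs? Its proof depends on triangles.
\item \textbf{Q3.} Does the hardness for the Gaussian kernel persist in two or three dimensions? Our construction uses a growing dimension.
\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem[Alimonti and Kann(2000)]{alimonti}
P.~Alimonti and V.~Kann. Some APX-completeness results for cubic graphs. \emph{Theoretical Computer Science}, 237, 2000.

\bibitem[Anari et~al.(2017)]{agos}
N.~Anari, L.~Gurvits, S.~Oveis Gharan, and A.~Saberi. Simply exponential approximation of the permanent of positive semidefinite matrices. In \emph{FOCS}, 2017.

\bibitem[Balian and Toulouse(1974)]{balian}
R.~Balian and G.~Toulouse. \emph{Annals of Physics}, 83:28, 1974.

\bibitem[Berman and Karpinski(1999)]{berman}
P.~Berman and M.~Karpinski. On some tighter inapproximability results. In \emph{ICALP}, 1999.

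\bibitem[Bl\"aser et~al.(2012)]{bdf}
M.~Bl\"aser, H.~Dell, and M.~Fouz. Complexity and approximability of the cover polynomial. \emph{Computational Complexity}, 21, 2012.

\bibitem[Brydges et~al.(1982)]{bfs}
D.~Brydges, J.~Fr\"ohlich, and T.~Spencer. The random walk representation of classical spin systems and correlation inequalities. \emph{Communications in Mathematical Physics}, 83, 1982.

\bibitem[Edmonds(1965)]{edmonds}
J.~Edmonds. Paths, trees, and flowers. \emph{Canadian Journal of Mathematics}, 17, 1965.

\bibitem[Frenkel(2010)]{frenkel}
P.~E. Frenkel. Remarks on the $\alpha$-permanent. \emph{Mathematical Research Letters}, 17, 2010.

\bibitem[Goldberg and Jerrum(2012)]{gj}
L.~A. Goldberg and M.~Jerrum. Approximating the partition function of the ferromagnetic Potts model. \emph{Journal of the ACM}, 59, 2012.

\bibitem[Harrison and Miller(2013)]{harrison}
M.~T. Harrison and J.~W. Miller. Importance sampling for weighted binary random matrices with specified margins. arXiv:1301.3928, 2013.

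\bibitem[Jerrum and Sinclair(1989)]{js}
M.~Jerrum and A.~Sinclair. Approximating the permanent. \emph{SIAM Journal on Computing}, 18, 1989.

\bibitem[Jerrum et~al.(2004)]{jsv}
M.~Jerrum, A.~Sinclair, and E.~Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. \emph{Journal of the ACM}, 51, 2004.

\bibitem[Kou and McCullagh(2009)]{kou}
S.~C. Kou and P.~McCullagh. Approximating the $\alpha$-permanent. \emph{Biometrika}, 96, 2009.

\bibitem[Linial et~al.(2000)]{lsw}
N.~Linial, A.~Samorodnitsky, and A.~Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. \emph{Combinatorica}, 20, 2000.

\bibitem[Macchi(1975)]{macchi}
O.~Macchi. The coincidence approach to stochastic point processes. \emph{Advances in Applied Probability}, 7, 1975.

\bibitem[McCullagh and M{\o}ller(2006)]{mm}
P.~McCullagh and J.~M{\o}ller. The permanental process. \emph{Advances in Applied Probability}, 38, 2006.

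\bibitem[McCullagh and Yang(2006)]{my}
P.~McCullagh and J.~Yang. Stochastic classification models. In \emph{Proceedings of the International Congress of Mathematicians}, 2006.

\bibitem[Meiburg(2023)]{meiburg}
A.~Meiburg. Inapproximability of positive semidefinite permanents and quantum state tomography. \emph{Algorithmica}, 85, 2023.

\bibitem[Ohsaka and Matsuoka(2021)]{om}
N.~Ohsaka and T.~Matsuoka. Computational complexity of normalizing constants for the product of determinantal point processes. arXiv:2111.14148, 2021.

\bibitem[Shirai and Takahashi(2003)]{shirai}
T.~Shirai and Y.~Takahashi. Random point fields associated with certain Fredholm determinants I: Fermion, Poisson and boson point processes. \emph{Journal of Functional Analysis}, 205, 2003.

\bibitem[Sly(2010)]{sly}
A.~Sly. Computational transition at the uniqueness threshold. In \emph{FOCS}, 2010.

\bibitem[Vere-Jones(1988)]{verejones}
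D.~Vere-Jones. A generalization of permanents and determinants. \emph{Linear Algebra and its Applications}, 111, 1988.

\bibitem[Yang et~al.(2012)]{ymm}
J.~Yang, K.~Miescke, and P.~McCullagh. Classification based on a permanental process with cyclic approximation. \emph{Biometrika}, 99, 2012. arXiv:1108.4920.
\end{thebibliography}

\end{document}
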